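# Posterior Sampling without Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized posterior samplers usually read i.i.d. data through a sum of learned features. Outside exponential families, no such sum of fixed dimension is sufficient. We show that a sampler can largely escape this obstruction if its noise also enters the sum, as it does in the generator proposed by Wang and Ročková (2026). For every regular model with bounded likelihood ratios, we determine up to logarithms how many summed features are needed to produce $K$ posterior draws with total variation error $\varepsilon$. Suppose that approximating the scores within $\delta$ takes a linear space of dimension $\delta^{-a}$. Then conventional pooling needs $K^{a/2}\varepsilon^{-a}$ features, whereas noise-dependent pooling needs $K^{a/2}\varepsilon^{-(a-2)_+}$. When $a\le2$, one draw therefore takes only polylogarithmically many sums in $1/\varepsilon$, whatever the sample size. The upper bound concerns the exact posterior at every sample size and requires neither identifiability nor asymptotic normality. The lower bound holds for arbitrary encoders, decoders and training procedures operating at polynomial precision.

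**Keywords:** Amortized Inference, Deep Sets, Generative Bayesian Inference, Sketching, Sufficient Statistics

## 1. Sufficiency and Beyond

An amortized sampler has to decide how it will compress the data before it sees them. Let $X=(X_1,\dots,X_n)$ be i.i.d. from a density $p_\theta$, let $\Pi$ be a prior, and let

$$\Pi_n(d\theta)\propto\prod_{i=1}^np_\theta(X_i)\,\Pi(d\theta)$$

be the posterior. The standard compression is a deep set (Zaheer et al., 2017), which passes a sum $\sum_i\varphi(X_i)\in\mathbb R^m$ to a decoder. By the Pitman–Koopman–Darmois theorem, a regular model has a sufficient statistic of fixed dimension only if it lies in an exponential family. Wehenkel et al. (2026) spell out the consequence for pooled networks. For most simulators, the pool loses information.

Wang and Ročková (2026) train a posterior sampler, B-GAN, by adversarial learning. Their consistency result assumes that the posterior is realizable by the generator and uses a critic whose width is exponential in $n$. To keep the networks small for i.i.d. data, they propose, without analysis, the generator

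$$g(Z,X)=g^{(1)}\Big(Z,\ \sum_{i=1}^ng^{(2)}(Z,X_i)\Big).\tag{1}$$

Here the noise $Z$ appears *inside* the sum. Each run of the generator sees a different summary, and none of these summaries needs to be sufficient. Only the law of the output, averaged over $Z$, has to be right.

We determine what this freedom is worth. In all sufficiently smooth models, (1) reaches error $\varepsilon$ with a pool whose width is polylogarithmic in $1/\varepsilon$ and independent of $n$. This can be exponentially smaller than any pool that does not see the noise. In rougher models the width drops by a factor $\varepsilon^{-2}$, up to logarithms, and no larger saving is possible.

The closest work is by Jiang, Wang and Yang (2026). They show that a deep set retains the projection of the score onto the span of its features, and they obtain efficient point estimates by letting the width grow. Huggins et al. (2017) construct approximately sufficient sums from polynomials, and Li and Tang (2026) analyze learned summaries through a Bernstein–von Mises approximation. Random summaries appear in Geppert et al. (2017) and Gribonval et al. (2021), but they are drawn once and then held fixed. Hayashi and Tan (2018) and Bansal et al. (2026) quantify the information in summaries that need not be sums. The latter prove a strict advantage for randomization hidden from the decoder, under a mutual information budget. In all of these works, the realized summary must itself support accurate inference. We drop that requirement.

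Our construction uses the pseudo-marginal principle that unbiased noise need not bias a sampler (Andrieu and Roberts, 2009). It combines a Poisson coin (Beskos et al., 2006), sign sketches (Alon et al., 1999) and a multilevel decomposition in the spirit of Giles (2008). Jayaram and Woodruff (2018) found a related phenomenon for sampling a coordinate of a vector from a small linear sketch.

Section 2 introduces pooled generators and describes our sampler. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Pooled Generators

The densities $p_\theta>0$ are taken with respect to a probability measure $\mu$ on $\mathcal X$. They are jointly measurable and not all equal, and $\Theta$ and $\mathcal X$ are standard Borel. We write $\ell_\theta=\log p_\theta$ and $Pf=\int f\,dP$. The $L^2(\mu)$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Throughout,

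$$K\ge1,\qquad 0<\varepsilon\le1/200,\qquad L=\log(K/\varepsilon).$$

Constants $c,C>0$ may depend on the model and the prior. They never depend on $n$, $K$, $\varepsilon$ or the true parameter $\theta_0$.

### 2.1 Where the Noise Enters

We let a single pass over the data produce $K$ draws.

**Definition 1 (Pooled generator).** A *pooled generator of width $m$ and precision $A$* is a measurable map of the form (1) with values in $\Theta^K$, where $Z$ is independent of $X$ and $g^{(2)}$ takes values in $\mathbb Z^m$ with entries bounded by $(nK/\varepsilon)^A$. Its pool is *noise-free* if $g^{(2)}$ does not depend on $Z$. Both maps may also depend on a training variable $\omega$, independent of $(Z,X)$.

Let $\Pi_g$ be the law of $g(Z,X)$ given $(X,\omega)$. The generator is *$\varepsilon$-accurate* if

$$\sup_{\theta_0\in\Theta}P_{\theta_0}^n\,\mathbb E_\omega\,d_{TV}^2\big(\Pi_g,\Pi_n^{\otimes K}\big)\le\varepsilon^2.\tag{2}$$

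For $K=1$, the risk in (2) is the typical squared total variation distance of Wang and Ročková (2026). The variable $\omega$ may contain a reference table of any size, or random features that were drawn once and frozen.

Integer features describe fixed-point arithmetic with $O(\log(nK/\varepsilon))$ bits. Some restriction of this kind is necessary, because the digits of one real number can store an entire histogram (compare Wagstaff et al., 2019). We impose no continuity on either map.

### 2.2 The Dimension of a Model

Put $\rho(\theta,\theta')=\|\ell_\theta-\ell_{\theta'}\|$, assumed finite, and let $B(\theta,r)$ be the closed $\rho$-ball. Consider the normalized log-likelihood ratios

$$\mathcal U=\big\{(\ell_\theta-\ell_{\theta'})/\rho(\theta,\theta'):\ \rho(\theta,\theta')>0\big\}.$$

**Definition 2 (Linear and sampling dimensions).** The *linear dimension* $N(\delta)$ is the smallest dimension of a subspace $V\subset L^2(\mu)$ such that $\operatorname{dist}(u,V)\le\delta$ for all $u\in\mathcal U$. The *sampling dimension* is

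$$M_K(\delta)=\sup_{t\ge\delta}\ \min(1,Kt^2)\,N(t).$$

The function $N$ is the inverse of the Kolmogorov width of $\mathcal U$. It is bounded in an exponential family. In a regular model, the elements of $\mathcal U$ are rescaled averages of scores, so $N$ measures how well the scores can be approximated linearly.

**Example 1 (Toy Example).** Take the Laplace location model with a uniform prior on $[-1,1]$, and let $\mu$ be the standard Laplace law. The scores are $\operatorname{sign}(x-\theta)$, and we show in Section 4 that $N(\delta)\asymp\delta^{-2}$. The linear dimension is thus polynomial in $1/\delta$, while $M_1(\delta)$ is bounded.

### 2.3 A Sketching Generator

The factor $t^2$ in Definition 2 arises as follows. At resolution $t$, the local log-likelihood depends on about $N(t)$ standardized sums, through a coefficient vector of length about $t$. With $m$ random sign combinations of these sums, its contribution can be estimated without bias and with variance about $t^2N(t)/m$. To *report* the posterior, this variance would have to be of order $\varepsilon^2$. To *draw* from it, a small constant is enough, because a rejection step can remove the rest of the error.

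**Algorithm 1: Sketching generator**

*Pooling.* Sum the following features over the data.

1. The indicators of a fixed coarse partition of $\mathcal X$.
2. Power sums that identify the few observations whose multiscale features are unusually large.
3. For the other observations, the multiscale features at resolutions $t\ge K^{-1/2}$.
4. For these same observations, random sign combinations of the finer features, with the signs taken from $Z$.

*Posterior simulation.*

5. Compute a pilot estimate from item 1, and center items 3 and 4 at their means under the pilot.
6. Build a proposal from part of the sketch. Use the rest to accept or reject with Poisson coins.

All features are fixed before the data are read. In particular, they do not depend on the pilot. Appendix B gives the exact construction.

## 3. Theory

We begin with the conditions for the upper bound.

**Assumption 1.** There are $C_0\ge1$ and a finite function $\Psi\in L^2(\mu)$ such that the following hold for all $\theta,\theta'$.

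(a) If $\rho(\theta,\theta')\le1/C_0$, then $p_\theta^2/p_{\theta'}\le C_0$. In addition,
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|\ge\rho(\theta,\theta')/C_0\quad\text{and}\quad|\ell_\theta-\ell_{\theta'}|\le C_0+\Psi\,\rho(\theta,\theta').$$

(b) For all $r>0$, we have $0<\Pi(B(\theta,2r))\le C_0\,\Pi(B(\theta,r))$.

(c) For $0<\eta\le1/2$, we have $N(\eta)\le\eta^{-C_0}$. There is also a measurable map $x\mapsto[x]\in\mathcal X$, with at most $\eta^{-C_0}$ values, such that $\sup_\theta|\ell_\theta(x)-\ell_\theta([x])|\le\eta$ outside a set of $\mu$-measure at most $\eta$.

Part (a) implies $p_\theta\le C_0$. It holds whenever the densities are bounded above and below, but it also permits unbounded likelihood ratios. The map in (c) exists, for example, if $\mathcal X$ is Euclidean, $\mu$ has a finite moment of some positive order, and $\sup_\theta|\nabla_x\ell_\theta(x)|$ grows at most polynomially. Since $\rho$ is only a pseudometric, non-identifiable parameters and multimodal posteriors are allowed.

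**Theorem 1.** *Under Assumption 1 there is a precision $A$ such that, for all $n$, $K$ and $\varepsilon$, there is an $\varepsilon$-accurate pooled generator of width*

$$m\le C\,L^7\,M_K\Big(\frac{c\,\varepsilon}{\sqrt K\,L}\Big).$$

*There is also one with a noise-free pool of width $m\le CL^3N\big(c\varepsilon/(\sqrt KL)\big)$.*

*Proof.* Appendix B.

**Corollary 1 (Smooth models).** *Suppose that Assumption 1 holds, that $\Theta\subset\mathbb R^d$ is compact and convex, and that $\rho(\theta,\theta')\ge c|\theta-\theta'|$. Suppose that $\theta\mapsto\ell_\theta\in L^2(\mu)$ has a derivative $\dot\ell_\theta$ of Hölder smoothness $\beta\ge d/2$. Then, for every $n$, one $\varepsilon$-accurate draw can be generated from $C\log^7(1/\varepsilon)$ sums.*

*Proof.* Cover $\Theta$ by $Ch^{-d}$ balls of radius $h$. The Taylor coefficients of $\dot\ell_\theta$ at their centers span a space that approximates every score within $Ch^\beta$. Since

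$$\ell_\theta-\ell_{\theta'}=\int_0^1\langle\theta-\theta',\dot\ell_{\theta'+t(\theta-\theta')}\rangle\,dt,\tag{3}$$

we get $N(\delta)\le C\delta^{-d/\beta}$ for $\delta<1$. Hence $M_1$ is bounded. ∎

We prove the converse for regular models.

**Assumption 2.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and the prior has a positive Lipschitz density. For some $\kappa\in(0,1)$,

$$\kappa\le p_\theta\le1/\kappa,\qquad|\ell_\theta-\ell_{\theta'}|\le|\theta-\theta'|/\kappa,\qquad\rho(\theta,\theta')\ge\kappa|\theta-\theta'|.$$

The map $\theta\mapsto\ell_\theta\in L^2(\mu)$ has a derivative $\dot\ell_\theta$ that is $\gamma$-Hölder for some $\gamma\in(0,1]$.

Assumption 2 implies parts (a) and (b) of Assumption 1. By (3), it also implies the bound on $N$ in part (c).

**Theorem 2.** *Under Assumption 2, for every precision $A$ there are $c,C>0$ such that the following holds for all $n\ge(K/\varepsilon)^C$. Every $\varepsilon$-accurate pooled generator has width*

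$$m\ge\frac cL\,M_K\Big(\frac{C\varepsilon}{\sqrt K}\Big).$$

*If its pool is noise-free, then $m\ge cL^{-1}N\big(C\varepsilon/\sqrt K\big)$.*

*Proof.* Appendix C.

The two theorems match model by model, with no worst case taken over a smoothness class. Evaluating the supremum in Definition 2 gives the following rates.

**Corollary 2 (The value of noise).** *Suppose that Assumptions 1 and 2 hold and that $N(\delta)\asymp\delta^{-a}$ as $\delta\to0$, with $a>0$. For a large enough fixed $A$ and all $n\ge(K/\varepsilon)^C$, the smallest width of an $\varepsilon$-accurate generator is as follows, up to constants and powers of $L$.*

| | $a\le2$ | $a>2$ |
|---|---|---|
| Noise-free pool | $K^{a/2}\varepsilon^{-a}$ | $K^{a/2}\varepsilon^{-a}$ |
| Noise inside the pool | $K^{a/2}$ | $K^{a/2}\varepsilon^{-(a-2)}$ |

For $a\le2$, a noise-dependent pool pays for the number of draws, but their accuracy costs only logarithms.

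**Remark 1 (Other amortized methods).** The first row bounds every amortized method that conditions on a fixed sum of features. This includes flows and diffusion models with a deep set embedding, and ABC with additive summaries. More simulations or a more expressive decoder cannot improve it.

**Remark 2 (Learning from simulations).** The generator of Theorem 1 is built from the model, but the B-GAN objective can select a comparable one from simulations. This follows from the argument of Yatracos (1985).

Take $K=1$. Consider $e^H$ candidate models $P^j$, with $H\ge1$, that satisfy Assumption 1. Suppose that one of them has $\sup_\theta d_{TV}(P_\theta,P^j_\theta)\le\varepsilon/n$. Let the generator class consist of their generators $g_j$, and let the critics be the indicators of the sets $\{(X,\theta):d\Pi_{g_j}>d\Pi_{g_l}\}$.

The laws of $(X,g_j(Z,X))$ share their first marginal, so these critics compute the total variation distances between them exactly. One of these laws is within $3\varepsilon$ of the true joint law. With a reference table of size $T$, Hoeffding's inequality bounds the expected largest empirical error by $C\sqrt{H/T}$. By the triangle inequality, the B-GAN minimizer has prior-averaged total variation error at most $9\varepsilon+C\sqrt{H/T}$.

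## 4. Two Examples

### 4.1 Toy Example Continued

In Example 1, $\ell_\theta(x)=|x|-|x-\theta|$. Assumptions 1 and 2 hold with $\gamma=1/2$. Step functions on a grid of mesh $2/k$ in $[-1,1]$ approximate every score within $Ck^{-1/2}$. Hence $N(\delta)\le C\delta^{-2}$.

Conversely, the scores lie in the closure of $\mathcal U$. Their differences at consecutive grid points are $k$ orthogonal functions with norms of order $k^{-1/2}$. A subspace that approximates each of $k$ orthonormal vectors within $1/2$ has dimension at least $3k/4$. Hence $N(\delta)\ge c\delta^{-2}$.

So even for one location parameter and one draw, a conventional deep set needs at least $c\varepsilon^{-2}/\log(1/\varepsilon)$ features when $n$ is large. The generator (1) needs at most $C\log^7(1/\varepsilon)$.

### 4.2 Every Exponent Occurs

Let $\mu$ be uniform on $\mathbb R/\mathbb Z$ and fix $\beta>0$. By the Paley–Zygmund theorem on random Fourier series (Kahane, 1985), there are signs $\sigma_k$ for which

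$$f'(x)=\sum_{k\ge1}\sigma_kk^{-\beta-1/2}\cos(2\pi kx)$$

converges uniformly. Take $p_\theta(x)\propto e^{f(x-\theta)}$ with a uniform prior on $[0,1/2]$. Both assumptions hold: the first Fourier coefficient bounds $\rho$ from below, and Parseval's identity gives Hölder continuity of the scores.

Fourier truncation gives $N(\delta)\le C\delta^{-1/\beta}$. Conversely, suppose that $V$ approximates $\mathcal U$ within $\delta$. Then $V$ and its translate by $1/2$ together approximate all translates of $f'$ within $C\delta$. The covariance operator of a uniformly random translate of $f'$ has eigenvalues of order $k^{-2\beta-1}$. Its mean squared distance from any space of dimension $2\dim V$ is therefore at least $c(\dim V)^{-2\beta}$.

Thus $N(\delta)\asymp\delta^{-1/\beta}$. Every entry of Corollary 2 occurs, and for $d=1$ the smoothness threshold in Corollary 1 cannot be lowered.

## 5. Discussion

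Sufficiency asks a summary to determine the posterior. A generator only has to draw from it, and this is a quantifiably cheaper task. The linear dimension $N$ governs the first task and the sampling dimension $M_K$ governs the second. The gap is an advantage of implicit samplers that depends on where the noise enters the network.

Theorem 2 concerns amortized samplers. It does not apply to the two-step refinement of Wang and Ročková (2026), whose features are retrained after the data have been seen.

Several questions remain open. We have not optimized the logarithms. The lower bound assumes bounded likelihood ratios, and neither theorem covers parameter-dependent supports. Finally, we bound the width of the pool, but not the size of the two subnetworks or the cost of training them by gradient methods.

## Appendix A. Two Lemmas

Fix $\theta_0$. We write $p_0,P_0,\ell_0$ for the corresponding objects, $E_0$ for expectation under $P_0^n$, and $\rho_\theta=\rho(\theta,\theta_0)$.

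If a probability $\nu'$ has density proportional to $h$ with respect to a probability $\nu$, then

$$d_{TV}(\nu',\nu)\le\nu|h-1|,\qquad d_{TV}^2(\nu'^{\otimes K},\nu^{\otimes K})\le4K\,\nu(h-1)^2.\tag{4}$$

For the second bound, note that the Hellinger distance is at most $2\{\nu(\sqrt h-1)^2\}^{1/2}$ and that its square is subadditive over products.

### A.1 Averages under the Posterior

**Lemma 1.** *Suppose that Assumption 1(a,b) holds.*

*(a) For all $R>0$, $E_0\Pi_n(\rho_\theta>R/\sqrt n)\le Ce^{-cR^2}$.*

*(b) Let $1\le R\le c\sqrt n$ and $\eta R\le1$. For $\theta\in B=B(\theta_0,R/\sqrt n)$, let $r_\theta$ be nonrandom functions with $|r_\theta|\le C_1$ and $\|r_\theta\|\le\eta/\sqrt n$. Put $D_\theta=\sum_i\{r_\theta(X_i)-P_0r_\theta\}$. Then, with $C$ depending also on $C_1$,*

$$E_0\int_B(e^{-D_\theta}-1)^2\,d\Pi_n\le C\eta^2R^2.$$

*Proof.* Let $B_\theta=B(\theta,1/(C_0\sqrt n))$. Let $\bar f_\theta$ be the average of $\ell_\theta-\ell_{\theta'}$ over $\theta'\sim\Pi(\cdot\mid B_\theta)$, so that $\|\bar f_\theta\|\le n^{-1/2}$. Put $\tilde p_\theta=p_\theta e^{\bar f_\theta}$.

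By Jensen's inequality, $\tilde p_\theta$ is at most the average of $p_\theta^2/p_{\theta'}$. For $\theta'\in B_\theta$,

$$\mu(p_\theta^2/p_{\theta'})=1+\mu\{(p_\theta-p_{\theta'})^2/p_{\theta'}\}\le1+C_0\rho^2(\theta,\theta').$$

Hence $\tilde p_\theta\le C_0$, $\mu\tilde p_\theta\le1+1/n$ and $\|\sqrt{\tilde p_\theta}-\sqrt{p_\theta}\|\le C/\sqrt n$. It follows that

$$z_\theta:=\mu\sqrt{\tilde p_\theta\tilde p_0}\le1+\frac1n-\frac12\big\|\sqrt{\tilde p_\theta}-\sqrt{\tilde p_0}\big\|^2\le1+\frac Cn-c\rho_\theta^2.$$

Jensen's inequality also bounds the marginal likelihood from below by $\Pi(B_\theta)\prod_i(p_\theta e^{-\bar f_\theta})(X_i)$. Take the geometric mean of this bound at $\theta$ and at $\theta_0$. For all $F_\theta(X)\ge0$, we obtain

$$E_0\int F_\theta\,d\Pi_n\le\int W(\theta)\,Q_\theta^nF_\theta\ \Pi(d\theta),\qquad W(\theta)=\frac{z_\theta^n}{\sqrt{\Pi(B_\theta)\Pi(B_{\theta_0})}},\tag{5}$$

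where $Q_\theta$ has density $q_\theta=\sqrt{\tilde p_\theta\tilde p_0}/z_\theta$.

Assumption 1(b) gives

$$\Pi(B_{\theta_0})\le C(1+\sqrt n\rho_\theta)^C\,\Pi(B_\theta),\qquad\Pi(B(\theta_0,x/\sqrt n))\le C(1+x)^C\,\Pi(B_{\theta_0}).$$

Since $z_\theta^n\le Ce^{-cn\rho_\theta^2}$, summing over shells yields $\int W\,d\Pi\le C$ and $\int_{\rho_\theta>R/\sqrt n}W\,d\Pi\le Ce^{-cR^2}$. This proves (a).

For $\theta\in B$,

$$\big\|\sqrt{\tilde p_\theta\tilde p_0}-p_0\big\|\le C_0\|\ell_\theta-\ell_0+\bar f_\theta+\bar f_{\theta_0}\|\le CR/\sqrt n\le1/2.$$

Therefore $q_\theta\le2C_0$ and $\|q_\theta-p_0\|\le CR/\sqrt n$. Write $D_\theta=D'+n(Q_\theta-P_0)r_\theta$. The second term is at most $C\eta R$ in absolute value.

Under $Q_\theta^n$, the variable $D'$ is a centered sum of independent bounded terms with total variance at most $C\eta^2$. Thus $Q_\theta^ne^{-D'}\ge1$ and $Q_\theta^ne^{-2D'}\le e^{C\eta^2}$. It follows that $Q_\theta^n(e^{-D_\theta}-1)^2\le C\eta^2R^2$, and (5) gives (b). ∎

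### A.2 Sampling from a Sketch

**Lemma 2.** *Let $\Lambda$ be a finite nonzero measure on $\Theta$, let $a:\Theta\to\mathbb R^q$ satisfy $|a|\le\alpha$, and let $\lambda\ge1$. Write $\Lambda_v$ for the probability proportional to $e^{\langle a,v\rangle}\Lambda$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{\pm1\}^q$.*

*There is a randomized rule, not depending on $v$, that reads at most $C\lambda^2L^3$ pairs $(\xi_j,\langle\xi_j,v\rangle)$ and has the following property. Whenever $\alpha|v|\le\lambda/\sqrt K$, the law of its output, averaged over the $\xi_j$, is within $C\varepsilon$ of $\Lambda_v^{\otimes K}$ in total variation. The constants are absolute.*

*Proof.* Group the pairs into blocks $b=0,1,\dots$ of size $\lceil C\lambda^2L\rceil$. Let $h_b(\theta)$ be the average of $\langle\xi_j,a(\theta)\rangle\langle\xi_j,v\rangle$ over block $b$, and put $e_b(\theta)=h_b(\theta)-\langle a(\theta),v\rangle$.

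Each summand is unbiased. As a product of two sub-Gaussian variables, it has sub-exponential norm at most $C\alpha|v|$. If $\alpha|v|\le\lambda x$ with $0<x\le1$, Bernstein's inequality gives, for each $\theta$,

$$\mathbb Ee_b(\theta)=0,\qquad\mathbb P(|e_b(\theta)|>x/4)\le e^{-4L},\qquad\mathbb Ee^{2|e_b(\theta)|}\le C.\tag{6}$$

*One draw, assuming $\alpha|v|\le\lambda$.* Repeat the following trial until it accepts.

1. Propose $\theta$ from the law proportional to $e^{h_0}\Lambda$.
2. Take a Poisson(1) number of unused blocks. For each such block $b$, toss a coin whose probability of heads is $\frac12+h_0(\theta)-h_b(\theta)$, clipped to $[0,1]$.
3. Accept $\theta$ if no coin shows heads.

Let $\pi_*(\theta)$ be the probability of heads given $\theta$ and block $0$. Given block $0$, the trials are i.i.d., and a proposal $\theta$ is accepted with probability $e^{-\pi_*(\theta)}\ge e^{-1}$. The accepted value has law proportional to

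$$e^{h_0-\pi_*}\Lambda\ \propto\ e^{1/2+e_0-\pi_*}\Lambda_v.$$

If $|e_0(\theta)|\le1/4$, clipping occurs only when $|e_b(\theta)|>1/4$. By (6) with $x=1$ and the Cauchy–Schwarz inequality, we then have $|\frac12+e_0(\theta)-\pi_*(\theta)|\le Ce^{-2L}$. Treating the event $|e_0(\theta)|>1/4$ by Cauchy–Schwarz as well, we get

$$\mathbb E\big|e^{1/2+e_0(\theta)-\pi_*(\theta)}-1\big|\le Ce^{-2L}\quad\text{for every }\theta.$$

By (4), Fubini's theorem and convexity of total variation, the output law is within $C\varepsilon$ of $\Lambda_v$.

With probability at least $1-2e^{-L}$, the rule accepts within $\lceil eL\rceil$ trials and uses at most $CL$ blocks. If it needs more blocks, stop and return an arbitrary point. The rule then reads at most $C\lambda^2L^2$ pairs.

*$K$ draws, assuming $\alpha|v|\le\lambda/\sqrt K$.* Use a separate first block to form $\Lambda'\propto e^{h_0}\Lambda$, and let $\bar a=\int a\,d\Lambda'$. By (6) with $x=K^{-1/2}$, Cauchy–Schwarz and Markov's inequality, $\int|e^{e_0}-1|\,d\Lambda_v\le2/\sqrt K$ with probability at least $1-C\varepsilon$. In that case (4) gives $|\bar a-\int a\,d\Lambda_v|\le4\alpha/\sqrt K$.

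Put $a'(\theta_1,\dots,\theta_K)=\sum_k\{a(\theta_k)-\bar a\}$. On the preceding event, the bounded differences inequality shows that $\Lambda_v^{\otimes K}$ gives mass at least $1-\varepsilon$ to

$$\mathcal K=\{|a'|\le C\alpha\sqrt{KL}\}.$$

Moreover, $\Lambda_v^{\otimes K}\propto e^{\langle a',v\rangle}\Lambda^{\otimes K}$. Apply the one-draw rule, with fresh pairs, to $a'$ and the restriction of $\Lambda^{\otimes K}$ to $\mathcal K$. Its parameter is $C\lambda\sqrt L$, so it reads at most $C\lambda^2L^3$ pairs. ∎

## Appendix B. Proof of Theorem 1

It suffices to obtain risk $C\varepsilon^2$, since we may then replace $\varepsilon$ by $c\varepsilon$. Put $\varepsilon'=\varepsilon/\sqrt K$ and $R=C_2\sqrt L$, with $C_2$ large. Set

$$J=\lceil\log_2(R^2/\varepsilon')\rceil,\qquad\delta=2^{-J},\qquad M=M_K(\delta).$$

Then $J\asymp L$, $\delta\asymp\varepsilon'/L$ and $1/4\le M\le N(\delta)$. Whenever a decoding step below fails, the generator returns an arbitrary point.

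**Step 1: the pilot.** Since $N$ is finite, $\mathcal U$ is totally bounded. There is therefore a fixed finite partition of $\mathcal X$ such that each $u\in\mathcal U$ is within $2/C_0^3$ of its conditional expectation $u'$ given the partition. The functions $u'$ are uniformly bounded.

Let $\rho=\rho(\theta,\theta')>0$ and $u=(\ell_\theta-\ell_{\theta'})/\rho$. The inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ gives $(P_\theta-P_{\theta'})u\ge4\rho/C_0^2$. Also,

$$\|p_\theta-p_{\theta'}\|\le C_0\,\rho(\theta,\theta').\tag{7}$$

Hence $(P_\theta-P_{\theta'})u'\ge2\rho/C_0^2$. The two vectors of cell probabilities are thus at distance at least $c\rho$.

Pool the cell indicators. Let $\hat\theta$ minimize, up to $n^{-1/2}$, the distance between the cell probabilities and the observed frequencies. Write $\hat P=P_{\hat\theta}$. By Hoeffding's inequality, with probability at least $1-\varepsilon^2$,

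$$\rho(\hat\theta,\theta_0)\le R/\sqrt n.\tag{8}$$

**Step 2: multiscale features.** For $1\le j\le J$, let $V_j$ attain $N(2^{-j})$, and let $V_0=\{0\}$. Let $\mathrm{pr}_j$ be the orthogonal projection onto $V_j$. Let $\mathbf e_j$ be a vector of functions forming an orthonormal basis of $V_j+V_{j-1}$. With $w_j=\min(1,\sqrt K2^{-j})$, define

$$\psi=(w_j\mathbf e_j)_{j\le J},\qquad a(f)=\big(w_j^{-1}\mu\{\mathbf e_j\,(\mathrm{pr}_j-\mathrm{pr}_{j-1})f\}\big)_{j\le J}.$$

The map $a$ is linear, and $\langle a(f),\psi\rangle=\mathrm{pr}_Jf$. The vector $\psi$ has $q\le2JN(\delta)$ coordinates, and $\mu|\psi|^2\le2JM$.

Call level $j$ *coarse* if $w_j=1$, and *fine* otherwise. There are at most $2JM$ coarse coordinates. For $f=\ell_\theta-\ell_{\theta'}$ we have $\|(\mathrm{pr}_j-\mathrm{pr}_{j-1})f\|\le3\cdot2^{-j}\|f\|$. Therefore

$$|a(f)|\le3\sqrt J\,\|f\|,\qquad|a^{\rm fine}(f)|\le3\sqrt{J/K}\,\|f\|,\qquad\|f-\mathrm{pr}_Jf\|\le\delta\|f\|.\tag{9}$$

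**Step 3: exceptional observations.** Let $\tau=\sqrt n/(R\sqrt J)$ and

$$O=\{|\psi|>\tau\}\cup\{\Psi>\sqrt n/R\}.$$

Markov's inequality gives $nP_0(O)\le CL^3M$. By the Chernoff bound, with probability at least $1-\varepsilon^2$, at most $k_*=\lceil C'L^3M\rceil$ observations fall in $O$.

Apply Assumption 1(c) with $\eta=\varepsilon'^2/n$, and label the values of $[x]$ by positive integers up to $\eta^{-C_0}$. Choose a prime $\mathfrak p\in(\eta^{-C_0},2\eta^{-C_0}]$, and note that $\mathfrak p>n$. Following Eppstein and Goodrich (2011), pool the features

$$1_O(x)\,\big(\operatorname{label}([x])^j\bmod\mathfrak p\big),\qquad j=0,\dots,k_*.$$

If at most $k_*$ observations lie in $O$, Newton's identities over $\mathbb F_{\mathfrak p}$ recover the multiset $\{[X_i]:X_i\in O\}$. Moreover, with probability at least $1-C_0\varepsilon^2$,

$$\sum_i\sup_\theta|\ell_\theta(X_i)-\ell_\theta([X_i])|\le\varepsilon'^2.\tag{10}$$

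If $n\le CR^2$, take $O=\mathcal X$ and $k_*=n$ instead. Then (10) and (4) already prove the theorem. From now on, we may assume that $3R\le c\sqrt n$, as Lemma 1(b) requires.

**Step 4: a surrogate posterior.** Round each coordinate of $1_{O^c}\psi$ to a multiple of $\varsigma=\varepsilon'/(n\sqrt{qJ})$. Write the result as $\varsigma\psi^\circ$, where $\psi^\circ$ is integer valued. Put

$$v=\varsigma\sum_i\psi^\circ(X_i)-n\hat P(1_{O^c}\psi).$$

Rounding changes $v$ by at most $\varepsilon'/\sqrt J$.

We use the following vector Bernstein inequality (Pinelis, 1994). Consider independent centered vectors with norms at most $b$ and total second moment at most $\sigma^2$. Their sum has norm at most $C(\sigma\sqrt x+bx)$ with probability at least $1-2e^{-x}$.

Apply it to $1_{O^c}\psi(X_i)-P_0(1_{O^c}\psi)$, with $b=2\tau$, $\sigma^2=2C_0nJM$ and $x=2L$. By (7) and (8), we also have $n|(P_0-\hat P)(1_{O^c}\psi)|\le CR\sqrt{nJM}$. Hence, outside an event of probability $C\varepsilon^2$,

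$$|v|\le CL\sqrt{nM}.\tag{11}$$

Let $\mathcal E$ be the event that (8), (10) and (11) hold and that at most $k_*$ observations lie in $O$. Then $P_0^n(\mathcal E^c)\le C\varepsilon^2$.

Put $\hat B=B(\hat\theta,2R/\sqrt n)$ and $f_\theta=\ell_\theta-\ell_{\hat\theta}$, and define

$$\tilde\Pi(d\theta)\propto1_{\hat B}(\theta)\exp\Big\{\sum_{X_i\in O}f_\theta([X_i])+n\hat P(1_{O^c}f_\theta)+\langle a(f_\theta),v\rangle\Big\}\,\Pi(d\theta).\tag{12}$$

To compare $\tilde\Pi$ with $\Pi_n$, introduce the nonrandom functions

$$r_\theta=1_{O^c}\{\ell_\theta-\ell_0-\langle a(\ell_\theta-\ell_0),\psi\rangle\}.$$

For $\rho_\theta\le3R/\sqrt n$, the definition of $O$ and (9) give $|r_\theta|\le C_0+12$ and $\|r_\theta\|\le3\delta R/\sqrt n$.

On $\mathcal E$, we have $B(\theta_0,R/\sqrt n)\subset\hat B\subset B(\theta_0,3R/\sqrt n)$. Uniformly on $\hat B$, the exponent in (12) equals

$$\sum_i\ell_\theta(X_i)-D_\theta+n(\hat P-P_0)r_\theta+O(\varepsilon')+\text{a term free of }\theta,$$

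with $D_\theta$ as in Lemma 1. By (7) and (8), $n|(\hat P-P_0)r_\theta|\le C\delta R^2\le C\varepsilon'$. So $d\tilde\Pi/d\Pi_n$ is proportional to $h=1_{\hat B}\,e^{-D_\theta+O(\varepsilon')}$.

Apply Lemma 1(a) with radius $R$, and Lemma 1(b) with radius $3R$ and $\eta=3\delta R$. This gives $E_0\{1_{\mathcal E}\int(h-1)^2d\Pi_n\}\le C\varepsilon'^2$. By (4),

$$E_0\big\{1_{\mathcal E}\,d_{TV}^2(\tilde\Pi^{\otimes K},\Pi_n^{\otimes K})\big\}\le C\varepsilon^2.\tag{13}$$

**Step 5: the two generators.** For the noise-free generator, pool all of $\psi^\circ$, together with the features of Steps 1 and 3. The decoder then knows $\tilde\Pi$ and draws from it $K$ times. The width is at most $CL^3N(\delta)$, and (13) bounds the risk.

For the noise-dependent generator, keep the features of Steps 1 and 3 and the coarse coordinates of $\psi^\circ$. Add the features $\langle\xi_j,\psi^{\circ,\rm fine}(x)\rangle$, where the sign vectors $\xi_j$ are part of $Z$. From their sums and $\hat\theta$, the decoder computes $\langle\xi_j,v^{\rm fine}\rangle$ exactly.

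The decoder also knows every factor in (12) except $\exp\langle a^{\rm fine}(f_\theta),v^{\rm fine}\rangle$. Let $\Lambda$ be the product of the known factors, which is a finite nonzero measure on $\hat B$. On $\mathcal E$, (9) and (11) show that Lemma 2 applies with

$$\alpha=6R\sqrt{J/(nK)},\qquad\lambda=CL^2\sqrt M.$$

Conditionally on any $X\in\mathcal E$, it produces a law within $C\varepsilon$ of $\tilde\Pi^{\otimes K}$ from $CL^7M$ sign vectors. Together with (13), this gives risk $C\varepsilon^2$ and total width $CL^7M$.

All features are integers bounded by $\max\{\mathfrak p,\,q(\tau/\varsigma+1)\}$. By Assumption 1(c), this is at most $(nK/\varepsilon)^A$ for a constant $A$. The signs and pooled sums take finitely many values, so the randomized decoder is a measurable function of them and one more uniform variable in $Z$. Neither generator depends on $\theta_0$. ∎

## Appendix C. Proof of Theorem 2

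### C.1 A Normal Approximation

Let $\Theta_n$ be the set of points at distance at least $n^{-1/4}$ from the complement of $\Theta$. By convexity, for large $n$, every point of $\Theta$ is within $Cn^{-1/4}$ of $\Theta_n$.

The scores are uniformly bounded, and the eigenvalues of $\mathcal I=P_0\dot\ell_0\dot\ell_0^\top$ are bounded above and away from zero. For a sample of size $k$, write $\mathbb G_ku$ for $k^{-1/2}$ times the sum of $u$ over the sample.

**Lemma 3.** *For $\theta_0\in\Theta_n$, let $\mathcal N_n$ be the normal law with mean $\theta_0+n^{-1/2}\mathcal I^{-1}\mathbb G_n\dot\ell_0$ and covariance $(n\mathcal I)^{-1}$. Then $E_0d_{TV}(\Pi_n,\mathcal N_n)\le Cn^{-\gamma/4}$.*

*Proof.* We may assume that $n$ is large. Put $r_\theta=\ell_\theta-\ell_0-\langle\theta-\theta_0,\dot\ell_0\rangle$. This function is bounded, and $\|r_\theta\|\le C|\theta-\theta_0|^{1+\gamma}$. Expanding $P_0e^{\ell_\theta-\ell_0}=1$ gives $P_0\dot\ell_0=0$ and

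$$P_0r_\theta=-\tfrac12(\theta-\theta_0)^\top\mathcal I(\theta-\theta_0)+O(|\theta-\theta_0|^{2+\gamma}).$$

Take $R=C\sqrt{\log n}$ and $B=B(\theta_0,R/\sqrt n)$. On $B$, the density of $\mathcal N_n$ relative to $\Pi_n$ is proportional to $\exp\{-D_\theta+O(R^3n^{-\gamma/2})\}$. Apply (4) and Lemma 1 with $\eta=CR^{1+\gamma}n^{-\gamma/2}$. This gives

$$E_0d_{TV}\big(\Pi_n,\mathcal N_n(\cdot\mid B)\big)\le CR^3n^{-\gamma/2}.$$

The set $B$ contains the Euclidean ball of radius $\kappa R/\sqrt n$ about $\theta_0$. Hoeffding's inequality therefore gives $E_0\mathcal N_n(B^c)\le C/n$. ∎

### C.2 From Information to Linear Approximation

The next lemma is related to the Fisher information bounds for quantized data of Barnes et al. (2020).

**Lemma 4.** *Let $Y_1,\dots,Y_k$ be i.i.d. from $\mu$, and let $S$ be a function of them with at most $e^b$ values, where $b\ge1$. Put $\iota=\sum_iI(Y_i;S)$. There is a subspace $V$ of dimension at most $1+16\iota$ such that, for every bounded $u$,*

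$$\operatorname{dist}(u,V)\le2\{\mathbb E\operatorname{Var}(\mathbb G_ku\mid S)\}^{1/2}+C\|u\|_\infty\,b/\sqrt k.$$

*Proof.* We include the constants in $V$, so we may work in the space $L_0^2(\mu)$ of centered functions. Let $\varrho_i$ be the $\mu$-density of $Y_i$ given $S$. Put $\phi(x)=x\log x-x+1$ and $\mathcal H=\sum_i\mu\phi(\varrho_i)$. Then $\mathbb E\mathcal H=\iota$.

Relative entropy with respect to a product measure is superadditive. Hence $\mathcal H\le\log\{1/\mathbb P(S=s)\}$ on the event $S=s$. It follows that $\mathbb P(\mathcal H>b+x)\le e^{-x}$, and so $\mathbb E\mathcal H^2\le Cb^2$.

Let $\zeta=k^{-1/2}\sum_i\{\min(\varrho_i,2)-1\}$. The elementary bounds $\{\min(x,2)-1\}^2\le4\phi(x)$ and $(x-2)_+\le2\phi(x)$ give

$$\|\zeta\|^2\le4\mathcal H,\qquad\big|\mathbb E(\mathbb G_ku\mid S)-\mu(u\zeta)\big|\le2\|u\|_\infty\mathcal H/\sqrt k.$$

The map $\mathbb G_k:L_0^2(\mu)\to L^2(\mathbb P)$ is an isometry. The map $\Xi:u\mapsto\mu(u\zeta)$ has squared Hilbert–Schmidt norm at most $\mathbb E\|\zeta\|^2\le4\iota$. The same is therefore true of $\mathsf B=\mathbb G_k^*\Xi$, and

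$$\|u-\mathsf Bu\|\le\{\mathbb E\operatorname{Var}(\mathbb G_ku\mid S)\}^{1/2}+C\|u\|_\infty\,b/\sqrt k.$$

Split the singular values of $\mathsf B$ at $1/2$. This gives $\mathsf B=\mathsf B_0+\mathsf B_1$, with $\operatorname{rank}\mathsf B_0\le16\iota$ and $\|\mathsf B_1\|_{\rm op}\le1/2$. Then

$$u-(\mathrm{Id}-\mathsf B_1)^{-1}\mathsf B_0u=(\mathrm{Id}-\mathsf B_1)^{-1}(u-\mathsf Bu).$$

Take $V$ to be the span of the constants and the range of $(\mathrm{Id}-\mathsf B_1)^{-1}\mathsf B_0$. ∎

### C.3 Proof of the Theorem

Write $\varepsilon'=\varepsilon/\sqrt K$, and fix $t\ge C_3\varepsilon'$, where $C_3\ge20$ is a large constant chosen last. Run the generator

$$r=\big\lceil C_3^2/\min(1,Kt^2)\big\rceil$$

times on the same data, with independent noises. Put $Z^*=(\omega,Z_1,\dots,Z_r)$. Together, the runs read the data only through $\sum_i\varphi(Z^*,X_i)$, where $\varphi$ has $m'=rm$ integer coordinates. For a noise-free pool, put instead $Z^*=\omega$, $m'=m$ and $r=\infty$.

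We will prove that

$$N(t)\le CLm'.\tag{14}$$

Both assertions follow from (14). We may assume that $m'\le N(t)$, and hence that $m'\le(K/\varepsilon)^C$. We use $n\ge(K/\varepsilon)^C$ below without further comment.

**Step 1: the pool predicts every score sum.** Fix $\theta_0\in\Theta_n$ and a unit vector $w$, and put $u=\langle w,\dot\ell_0\rangle$. To the output $(\theta_1,\dots,\theta_K)$ of a run, associate

$$T=\frac{\sqrt n}K\sum_{j=1}^K\langle w,\mathcal I(\theta_j-\theta_0)\rangle.$$

Under $\mathcal N_n^{\otimes K}$, this variable is normal with mean $\mathbb G_nu$ and variance $w^\top\mathcal Iw/K$. By (2), Lemma 3 and Markov's inequality, $d_{TV}(\Pi_g,\mathcal N_n^{\otimes K})\le16\varepsilon$ with probability at least $7/8$.

Let $F$ be a median of the $r$ values of $T$. In the noise-free case, let $F$ be the smallest median of $T$ under $\Pi_g$. Put $\eta=C(\varepsilon+r^{-1/2})/\sqrt K$.

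Given $(X,\omega)$, apply Chebyshev's inequality to the empirical distribution function at the two points $\mathbb G_nu\pm\eta$. At each point, it is within $2r^{-1/2}$ of its mean with probability at least $15/16$. Since $16\varepsilon+2r^{-1/2}\le0.18$, a large enough constant in $\eta$ gives

$$\mathbb P(|F-\mathbb G_nu|\le\eta)\ge3/4.\tag{15}$$

The variable $F$ is a function of $Z^*$ and the pooled sum. Note also that $\eta\ge\varepsilon'\ge n^{-1/4}$.

**Step 2: a block size that carries little information.** Let $Y_1,Y_2,\dots$ be i.i.d. from $\mu$ and independent of $Z^*$. Put $S_k=\sum_{i\le k}\varphi(Z^*,Y_i)$. For $k\le n$, this sum takes at most $e^b$ values, where $b=Cm'\log n$.

As for any random walk on a group (Kaimanovich and Vershik, 1983),

$$I(Y_1;S_k\mid Z^*)=H(S_k\mid Z^*)-H(S_{k-1}\mid Z^*).$$

These terms sum to at most $b$ over $k\le n$. The sum of $1/k$ over $n^{1/8}\le k\le n^{1/4}$ is at least $c\log n$. Hence some $k$ in this range satisfies

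$$k\,I(Y_1;S_k\mid Z^*)\le Cm'.\tag{16}$$

Fix this $k$, which does not depend on $\theta_0$ or $w$. Apply Lemma 4 conditionally on $Z^*=z$, and note that $b/\sqrt k\le\varepsilon'$. We obtain subspaces $V(z)$ such that, for all the functions $u$ of Step 1,

$$\operatorname{dist}(u,V(z))\le2\sigma(u,z)+C\eta,\tag{17}$$

where $\sigma^2(u,z)=\mathbb E\operatorname{Var}(\mathbb G_ku\mid S_k)$ is computed with $Z^*=z$. Call $z$ *small* if $k\,I(Y_1;S_k\mid Z^*=z)$ is at most four times the bound in (16). Then $Z^*$ is small with probability at least $3/4$, and $\dim V(z)\le Cm'$ for every small $z$.

**Step 3: transfer from $P_0$ to $\mu$.** We claim that, for each $u$ of Step 1,

$$\mathbb P\{\sigma(u,Z^*)\le C_4\eta\}\ge1/2.\tag{18}$$

Fix $z$ with $\sigma=\sigma(u,z)>C_4\eta$. Since $p_0\ge\kappa$, each $X_i$ can be generated from $\mu$ with probability $\kappa$, and from $(P_0-\kappa\mu)/(1-\kappa)$ otherwise. Except with probability $e^{-cn}$, at least $\kappa n/2$ observations come from $\mu$. Condition on such an assignment, and form $\lfloor\kappa n/(2k)\rfloor$ disjoint blocks of $k$ of these observations.

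Let $\mathcal G$ be generated by the pooled sum of each block and by all observations outside the blocks. Then $F$ is $\mathcal G$-measurable. Given $\mathcal G$, the blocks remain independent. Each contributes to $\mathbb G_nu$ a term bounded by $Ck/\sqrt n\le Cn^{-1/4}$.

The conditional variances of these terms are i.i.d. They have mean $k\sigma^2/n$ and are at most $Cn^{-1/2}$. By Chebyshev's inequality, their sum is at least $\kappa\sigma^2/8$, except with probability $Cn^{-1/2}/\sigma^2$. When it is, the Berry–Esseen theorem for independent summands gives

$$\mathbb P(|F-\mathbb G_nu|\le\eta\mid\mathcal G)\le C(\eta+n^{-1/4})/\sigma.$$

For $C_4$ large, we conclude that $\mathbb P(|F-\mathbb G_nu|\le\eta\mid Z^*=z)\le1/2$. Together with (15), this proves (18).

**Step 4: one subspace for all scores.** By Hölder continuity, the set $\{\langle w,\dot\ell_\theta\rangle:\theta\in\Theta_n,\ |w|=1\}$ has an $\eta$-net with at most $e^{CL}$ elements. For each element $u$, with probability at least $1/4$, the variable $Z^*$ is small and $\sigma(u,Z^*)\le C_4\eta$.

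Take $C'L$ independent copies of $Z^*$. By a union bound, there is a realization in which every element of the net has this property for at least one copy. Let $V$ be the sum of the spaces $V(z)$ over the small copies. Then $\dim V\le CLm'$, and by (17) every element of the net is within $C\eta$ of $V$.

The scores on $\Theta\setminus\Theta_n$ are within $Cn^{-\gamma/4}\le\eta$ of scores on $\Theta_n$. By (3) and the bound $\rho(\theta,\theta')\ge\kappa|\theta-\theta'|$, every element of $\mathcal U$ is therefore within $C\eta$ of $V$.

Finally, $C\eta\le Ct/C_3$, and this is at most $t$ for $C_3$ large. This proves (14). ∎
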